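\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\conv}{\mathfrak{conv}}

\title{Affine Spatial Logics and Finite Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the first-order logic of inclusion and convexity over the regular open rational polytopes of $\R^n$. Pratt, for $n=2$, and Trybus, for $n=3$, showed that each region satisfies a formula that determines it up to an affine transformation. Their proofs build coordinates inside the logic. We give a short proof that dispenses with this construction and covers all finite tuples of regions in every dimension $n\geq 2$. The formula lists the Boolean operations of the finite algebra cut out by the hyperplanes spanned by an integer grid, and declares the generating half-spaces convex. An elementary argument about orthants shows that every realisation of this list is an affine image of the original.
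\end{abstract}

\noindent\textbf{Keywords:} spatial logic $\cdot$ affine geometry $\cdot$ convexity $\cdot$ affine-complete formula

\section{Introduction}

\paragraph{Background}
In a region-based spatial logic, the variables stand for extended pieces of space and the primitives record qualitative facts about them. When the primitives are inclusion and convexity, the underlying geometry is affine, and one wants to know how much of that geometry the language recovers. For the plane, the question was taken up by Davis, Gotts and Cohn \cite{DGC}, who distinguish affinely inequivalent bounded regions by constraints involving topological relations and convexity, and by Pratt \cite{Pratt}, who describes any tuple of rational polygons, up to an affine transformation, by a single formula. Trybus axiomatised the logic of rational polygons \cite{Trybus16} and recently carried Pratt's result over to three dimensions \cite{Trybus26}, suggesting that higher dimensions should behave in the same way.

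There are related results in other settings. Davis \cite{Davis} proves a general definability theorem for contact and convexity over domains containing all simple polygons. Feldman \cite{Feldman} shows that a convex body is determined up to affine equivalence by its theory in a point-based language that has convex combinations among its primitives.

\paragraph{Describing a region}
The method of \cite{Pratt,Trybus26} is to write formulas that set up a coordinate frame and then locate each bounding line or plane within it. Our observation is that the formula does not have to carry out any construction. After a change of scale and origin, the hyperplanes bounding a rational polytope are among those spanned by a finite integer grid. The Boolean relations among the half-spaces of this grid already determine all of them, up to one affine transformation. So it is enough to write these relations down.

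Placing a figure inside a rigid finite configuration is a familiar idea in discrete geometry. Adiprasito and Padrol \cite{AP} do this for the vertices of algebraic polytopes, combining the projective uniqueness of the grid $\{-1,0,1\}^n$, $n\geq 3$, with von Staudt's constructions of sums and products. See also \cite{GP} for affine rigidity of point configurations and for references on grids. Forcing equal spacing by a family of parallel diagonals, as we do below, is a classical device from the geometry of nets. Our contribution is to make these ideas work directly on the Boolean algebra of regions, with orthants standing in for points.

\paragraph{The plan of this article}
Section~2 gives the definitions, and Section~3 recalls the earlier results and what their proofs involve. Section~4 contains the whole of our proof, for tuples of rational polytopes in any dimension $n\geq 2$. Apart from elementary linear and Boolean algebra, it relies only on the separation theorem for convex sets.

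\section{General setup}

A subset of $\R^n$ is \emph{regular open} if it equals the interior of its closure. Such sets form a Boolean algebra $RO(\R^n)$, in which the order $\leq$ is inclusion, the product $a\cdot b$ is $a\cap b$, and the complement $-a$ is the interior of $\R^n\setminus a$.

A \emph{half-space} is a set $h=\{f>0\}$, where $f:\R^n\to\R$ is a non-constant affine function. Its boundary is the hyperplane $\partial h=\{f=0\}$, and $-h=\{f<0\}$. It is \emph{rational} if $f$ can be chosen with rational coefficients. We write $ROQ(\R^n)$ for the subalgebra of $RO(\R^n)$ generated by the rational half-spaces. Its elements are called \emph{rational polytopes}, or \emph{regions}; they need not be convex, connected or bounded.

\begin{defn}
The structure $\M^n$ has domain $ROQ(\R^n)$, a binary relation $\leq$ interpreted as inclusion, and a unary relation $\conv$ that holds of the convex regions. Formulas are first-order formulas in $\leq$ and $\conv$, without parameters.
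\end{defn}

An \emph{affine transformation} is an invertible affine map of $\R^n$ to itself. It acts on $RO(\R^n)$ as a Boolean automorphism preserving convexity. If its coefficients are rational, it also acts as an automorphism of $\M^n$. Two tuples of regions are \emph{affine-equivalent} if one affine transformation takes each entry of the first to the corresponding entry of the second.

\begin{defn}
A formula is \emph{affine-complete} in $\M^n$ if all tuples satisfying it in $\M^n$ are affine-equivalent to one another.
\end{defn}

We use $x_1,\dots,x_n$ for the coordinates of $\R^n$ and $e_1,\dots,e_n$ for its standard basis. A set of points \emph{spans} its affine hull. The symbol $\pm a$ stands for $a$ or $-a$, and an \emph{embedding} is an injective Boolean homomorphism.

\section{Two and three dimensions}

The known results can be put together as follows.

\begin{thm}[\cite{Pratt} for $n=2$; \cite{Trybus26} for $n=3$]\label{thm:known}
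For $n\in\{2,3\}$, each finite tuple of regions satisfies a formula that is affine-complete in $\M^n$.
\end{thm}

In \cite{Trybus26} the theorem is stated for one region, and the extension to tuples is added as a remark. The argument there first tells apart three configurations of planes (fans, prisms and corners) and defines a coordinate frame. It goes on to express incidence and parallelism of lines within a plane, then addition and multiplication of segments, and then the individual natural and rational numbers. Finally, considering the possible positions of a line relative to the frame, it assembles a \emph{fixing formula} for each half-space.

We keep three basic observations from \cite{Pratt,Trybus26}, and prove them again in the form we need. A half-space is recognised by the convexity of both its sides, parallelism is visible in the Boolean algebra, and so is the property of forming a corner. None of the formulas for frames, incidence or arithmetic is required. Fixing formulas will come out as a consequence of the theorem.

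\section{All dimensions from two upwards}

Throughout this section $n\geq 2$, except in the closing example.

\paragraph{Basic observations}
Products and complements are definable from the order. We read $z=y_1\cdot y_2$ and $z=-y$ as abbreviations of, respectively,
\begin{gather*}
\forall w\,\bigl(w\leq z\leftrightarrow (w\leq y_1\wedge w\leq y_2)\bigr),\\
\forall w\,\bigl(w\leq z\leftrightarrow \forall v_1\forall v_2\,((v_1\leq w\wedge v_1\leq y)\to v_1\leq v_2)\bigr).
\end{gather*}

By an \emph{orthant at} a point $p\in\R^n$ we mean any of the $2^n$ sets $\prod_{i=1}^n\pm\{x_i>p_i\}$. Each is non-empty and has $p$ in its closure. We need three facts about half-spaces.

\begin{itemize}
\item[(a)] \emph{If $a\in RO(\R^n)$ and both $a$ and $-a$ are non-empty and convex, then $a$ is a half-space.}

The separation theorem says that two disjoint non-empty open convex subsets of $\R^n$ lie in the two opposite open sides of some hyperplane. So $a\leq h$ and $-a\leq -h$ for a half-space $h$, which gives $a=h$.

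\item[(b)] \emph{A half-space contained in the half-space $\{f>0\}$ has the form $\{f>d\}$ with $d\geq 0$.}

On the boundary of the smaller half-space, $f$ is bounded below by $0$, so it equals a constant $d\geq0$. The side $\{f<d\}$ is not contained in $\{f>0\}$.

\item[(c)] \emph{If $p$ lies in the closure of a half-space $h$, then $h$ contains an orthant at $p$.}

Write $h=\{f>0\}$ with $f(x)=f(p)+\sum_i c_i(x_i-p_i)$, so that $f(p)\geq 0$. Take the side $x_i>p_i$ when $c_i\geq 0$, and the side $x_i<p_i$ otherwise.
\end{itemize}

\paragraph{The grid}
Fix an integer $N\geq 1$ and put $G=\{0,1,\dots,N\}^n$. Let $H$ be the set of all half-spaces whose boundary is spanned by points of $G$. It is a finite set of rational half-spaces, closed under complement, so it generates a finite subalgebra $B$ of $ROQ(\R^n)$.

\begin{thm}\label{thm:grid}
Let $n\geq2$, and let $a\mapsto a'$ be an embedding of $B$ into $RO(\R^n)$ such that $h'$ is convex for every $h\in H$. Then there is an affine transformation $\tau$ with $a'=\tau(a)$ for all $a\in B$.
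\end{thm}

\begin{proof}
For $h\in H$, both $h'$ and $-h'=(-h)'$ are non-empty and convex, so $h'$ is a half-space by (a). We shall compose the embedding with one affine transformation and show that the result is the identity on $B$.

\medskip
\emph{Normalisation.} The half-spaces $u_{i,k}=\{x_i>k\}$, for $1\leq i\leq n$ and $0\leq k\leq N$, belong to $H$. For fixed $i$ they decrease strictly with $k$, and so do their images. By (b) we can write
\[
u_{i,k}'=\{f_i>t_i(k)\},\qquad t_i(0)=0,\quad t_i(1)=1,
\]
where $f_i$ is an affine function, scaled by a positive factor to make the last equation hold. All $2^n$ products $\prod_i\pm u_{i,0}'$ are non-empty, by injectivity. Thus the image of the affine map $F=(f_1,\dots,f_n)$ meets every orthant at the origin. No hyperplane does this, since by (c) one of its two sides contains such an orthant. Hence $F$ is onto, and is an affine transformation. Composing the embedding with $F$, we may assume that
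\[
u_{i,k}'=\{x_i>t_i(k)\}.
\]

\emph{Incidence.} For $p\in G$ put $p'=(t_1(p_1),\dots,t_n(p_n))$. The embedding sends each orthant $\prod_i\pm u_{i,p_i}$ at $p$ to the orthant with the same signs at $p'$. It follows that
\begin{equation}\label{eq:inc}
p\in\partial h\ \Longrightarrow\ p'\in\partial h'\qquad(p\in G,\ h\in H).
\end{equation}
Indeed, by (c) each of $h$ and $-h$ contains an orthant at $p$. So each of $h'$ and $-h'$ contains an orthant at $p'$, and $p'$ lies in the closure of both.

\medskip
\emph{Equal spacing.} For $1\leq k\leq N$, the half-space $s_k=\{x_1+\dots+x_n>k\}$ belongs to $H$, its boundary being spanned by $ke_1,\dots,ke_n$. Since $e_i'=e_i$ for all $i$, \eqref{eq:inc} gives $\partial s_1'=\partial s_1$. Since $s_k'\leq s_1'$, it follows from (b) that the sum of the coordinates is constant on $\partial s_k'$. Given $i$, choose $j\neq i$, which is possible as $n\geq 2$. Applying \eqref{eq:inc} to the grid points $ke_i$ and $(k-1)e_i+e_j$ of $\partial s_k$, we get
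\[
t_i(k)=t_i(k-1)+1 .
\]
Hence $t_i(k)=k$ for all $i$ and $k$. So $p'=p$ for every $p\in G$, and the embedding fixes every orthant at a point of $G$.

\medskip
Now let $h\in H$. Its boundary is spanned by points of $G$, so $\partial h'=\partial h$ by \eqref{eq:inc}. By (c), $h$ contains an orthant at one of these points, and $h'$ contains the same orthant. Therefore $h'=h$. As $H$ generates $B$, the normalised embedding is the identity, and the original one is induced by $\tau=F^{-1}$.
\end{proof}

\paragraph{Affine completeness}
Because $B$ is finite, the hypothesis of Theorem~\ref{thm:grid} can be written as a formula. This gives the main result, which includes Theorem~\ref{thm:known}.

\begin{thm}\label{thm:main}
For every $n\geq 2$, each finite tuple $r_1,\dots,r_m\in ROQ(\R^n)$ satisfies a formula that is affine-complete in $\M^n$.
\end{thm}

\begin{proof}
The regions $r_1,\dots,r_m$ are Boolean combinations of finitely many rational half-spaces. For each of these half-spaces, choose $n$ rational points spanning its boundary. Multiplying by a common denominator and translating by an integer vector moves all the chosen points into $G=\{0,\dots,N\}^n$ for some $N\geq1$. This transformation is an automorphism of $\M^n$, so it does not change the formulas that the tuple satisfies. We may therefore assume that $r_1,\dots,r_m\in B$.

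Take a variable $y_a$ for each $a\in B$. Let $\phi(z_1,\dots,z_m)$ be obtained by existentially quantifying all the $y_a$ in
\[
\bigwedge_{a,b\in B} (y_{a\cdot b}=y_a\cdot y_b)
\wedge\bigwedge_{a\in B} (y_{-a}=-y_a)
\wedge\bigwedge_{\substack{a,b\in B\\ a\neq b}} (y_a\neq y_b)
\wedge\bigwedge_{h\in H}\conv(y_h)
\wedge\bigwedge_{l=1}^{m} (z_l=y_{r_l}).
\]
The tuple $r_1,\dots,r_m$ satisfies $\phi$, with $a$ as the witness for $y_a$. For any tuple satisfying $\phi$, let $a'$ be the witness for $y_a$. The first three conjuncts say that $a\mapsto a'$ is an embedding, and the fourth that Theorem~\ref{thm:grid} applies to it. By the fifth, the tuple is $\tau(r_1),\dots,\tau(r_m)$ for an affine transformation $\tau$. Since affine transformations form a group, any two tuples satisfying $\phi$ are affine-equivalent.
\end{proof}

Fixing formulas now follow. Consider the standard frame, made up of the half-spaces $\{x_i>0\}$ for $1\leq i\leq n$ and $\{x_1+\dots+x_n<1\}$. An affine transformation preserving each of them fixes the points $0,e_1,\dots,e_n$, so it is the identity. Apply Theorem~\ref{thm:main} to the tuple consisting of this frame followed by a region $r$. When the frame is substituted for the first $n+1$ variables, $r$ is the only region satisfying the resulting formula.

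The restriction to $n\geq 2$ is necessary. The map $x\mapsto\max(x,2x-2)$ induces an automorphism of $\M^1$ taking $(0,1)\cup(2,3)$ to $(0,1)\cup(2,4)$. These two regions satisfy the same formulas, but they are not affine-equivalent.

\section{Open problems}

Our formulas are easy to describe but long, since they have a variable for every element of $B$. We have made no attempt to shorten them, and one may ask how the least length of an affine-complete formula depends on the region. We also leave untouched the problem, posed in \cite{Trybus26}, of axiomatising the theory of $\M^3$ and of its higher-dimensional counterparts. The axiom system for the plane in \cite{Trybus16} is organised around fixing formulas. It would be interesting to know whether the descriptions of the grid algebras, which have the same form for every $n\geq2$, can take over that role.

\end{document}
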